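# Propositional Inclusion Logic at Constant Formula Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that satisfiability of propositional inclusion logic is EXP-complete for one formula shape with five leaves and depth three, and is in P for formulas with at most four leaves. Inclusion atoms of any arity count as leaves. This unconditionally refutes the claim of Mahmood and Virtema that the problem is fixed parameter tractable in formula depth. With a single atom and any sufficiently large constant depth, the problem is complete for the tally sets in PSPACE. It is therefore in P/poly, is in P exactly if E = ESPACE, and is not NP-hard unless P = NP.

## 1 Introduction

Propositional inclusion logic (PINC) is interpreted over *teams*, that is, sets of Boolean assignments. It adds to propositional logic the atoms $\mathbf x\subseteq\mathbf y$, which state that every value of the tuple $\mathbf x$ in the team is also a value of $\mathbf y$. An atom is a single leaf of the syntax tree, but it can carry a small constraint to many variables.

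**Example 1.** For $n\ge2$, consider
$$\big((u_0\lor u_1)\land(\neg u_0\lor\neg u_1)\big)\land\big(u_1\dots u_{n-1}u_0\subseteq u_0\dots u_{n-1}\big).$$
The atom closes the team under cyclic rotation, so all cyclically adjacent bits must differ. The formula has depth three for every $n$, and it is satisfiable iff $n$ is even.

Hella, Kuusisto, Meier and Vollmer [6] proved that satisfiability (SAT) for PINC is EXP-complete. Their formulas describe a Boolean circuit gate by gate and have unbounded depth. Mahmood and Virtema [10] studied the parameterized complexity of the problem. They state that SAT and model checking are in FPT when parameterized by formula depth. Their argument uses an inequality from [9] that bounds the size of a formula by a function of its depth. However, depth bounds only the number of leaves, and not the length of an atom.

We show that the statement about SAT is false, and we find the exact depth at which tractability ends. Every formula can be turned into one with five leaves whose models project onto the models of the original. Seven leaves suffice if we want only two atoms, with no variable repeated within a tuple.

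A single atom behaves differently. At constant depth, its effect on satisfiability is described by logarithmically many bits, which excludes NP-hardness unless P = NP. Nevertheless, one fixed propositional formula together with one varying atom is hard for every tally set in PSPACE. Table 1 summarizes the results.

| Depth at most | At most one atom | At most two atoms, or any number |
|---|---|---|
| $2$ | P (Thm. 14) | P (Thm. 14) |
| fixed $d\ge3$ | in P/poly (Cor. 18) | EXP-complete (Thm. 11) |
| fixed $d\ge d_0$ | complete for tally PSPACE (Cor. 18) | EXP-complete (Thm. 11) |

*Table 1: SAT for PINC, under both lax and strict semantics. Here $d_0$ is an absolute constant.*

Satisfiability with one atom is a form of periodic satisfiability, which Orlin [11] proved PSPACE-complete when the local constraint is part of the input. Three works on *fixed* local constraints are closest to our hardness proof.

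- Parfenov and Vyalyi [12] prove PSPACE-completeness of evaluating a fixed recurrence whose offsets and initial values are the input. We lay out computations on a line as they do, but we have no initial values.
- Jeandel and Vanier [7] characterize the sets of least horizontal periods of tilings by unary nondeterministic linear space. We use a counter as they do, but a formula cannot simply stipulate that a period is least.
- Gottesman and Irani [4] study fixed tiling rules whose only input is the grid size. We borrow their use of prime sizes to exclude smaller periods.

Lemma 16 supplies the missing part: a fixed constraint that divides an unmarked line into blocks of any prescribed prime length.

## 2 Preliminaries

Reductions are polynomial-time many-one reductions unless a running time is stated. A parameterized problem is in FPT if it is decidable in time $f(k)\,|x|^{O(1)}$, and in XP if it is decidable in time $f(k)\,|x|^{f(k)}$, for a computable $f$.

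**Formulas.** PINC-formulas are built with binary $\land$ and $\lor$ from literals and *atoms* $\mathbf x\subseteq\mathbf y$. Here $\mathbf x,\mathbf y$ are tuples of variables of equal length, called the *arity*. An atom is *repetition-free* if neither tuple contains a variable twice. Formulas without atoms are *PL-formulas*. An occurrence of $\lor$ is a *split*.

The *leaves* of a formula are its occurrences of literals and atoms. Its *depth* is the length of a longest path from the root to a leaf. Atoms are leaves in [10] as well. Counting negations as separate nodes would not change the threshold between depth two and depth three, since shape (A) in Theorem 11 has depth three under both conventions.

**Team Semantics.** A team $T$ is a set of assignments with a common finite domain containing the variables in question. Write $T(\mathbf x)=\{s(\mathbf x)\mid s\in T\}$. Then $T$ satisfies

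- a literal if all its members do;
- $\mathbf x\subseteq\mathbf y$ if $T(\mathbf x)\subseteq T(\mathbf y)$;
- $\phi\land\psi$ if it satisfies both conjuncts;
- $\phi\lor\psi$ if $T=T_1\cup T_2$ for some $T_1\models\phi$ and $T_2\models\psi$.

This is *lax* semantics, our default. *Strict* semantics also requires $T_1\cap T_2=\emptyset$. A formula is *satisfiable* if it has a non-empty model. If $s'(\mathbf y)=s(\mathbf x)$, we call $s'$ a *witness* for $s$.

We use the following standard facts. The empty team satisfies every formula. Under either semantics, a team satisfies a PL-formula iff each member does (*flatness*). Strict satisfaction implies lax satisfaction, and lax satisfaction depends only on the variables of the formula.

**Proposition 2** ([6]). *SAT for PINC is EXP-complete under both semantics.*

**Tally Sets.** A *tally set* is a subset of $\{1\}^*$. A problem is *complete for tally PSPACE* if it reduces to a tally set in PSPACE and every such set reduces to it. Let $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ and $\mathrm{ESPACE}=\mathrm{DSPACE}(2^{O(n)})$. For $Z\subseteq\{0,1\}^*$, let $\operatorname{tally}(Z)$ consist of the words $1^N$ such that the binary expansion of $N$ is $1w$ with $w\in Z$.

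**Proposition 3.**

1. (Book [2].) *$Z\in\mathrm E$ iff $\operatorname{tally}(Z)\in\mathrm P$, and $Z\in\mathrm{ESPACE}$ iff $\operatorname{tally}(Z)\in\mathrm{PSPACE}$. Thus all tally sets in PSPACE are in P iff $\mathrm E=\mathrm{ESPACE}$.*
2. (Berman [1].) *If some tally set is NP-hard, then $\mathrm P=\mathrm{NP}$.*

## 3 Graph Representation of a Single Atom

We first move a single atom to the top of its formula.

**Lemma 4.** *Let $\phi$ contain exactly one atom $\alpha$, and let $\phi_\bot$ result from replacing it by a contradiction. Let $\theta$ be the conjunction of the subformulas that branch off at the $\land$-nodes on the path from the root to $\alpha$. Under either semantics, $\phi$ is satisfiable iff $\phi_\bot$ or $\theta\land\alpha$ is.*

*Proof.* Fix a non-empty model of $\phi$ and subteams witnessing satisfaction at all nodes. If $\alpha$ receives the empty team, then the model satisfies $\phi_\bot$. Otherwise, the team of $\alpha$ is non-empty and is contained in the team of each conjunct of $\theta$. By flatness, it satisfies $\theta\land\alpha$.

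Conversely, a model of $\phi_\bot$ gives the empty team to the contradiction, so it satisfies $\phi$. A model of $\theta\land\alpha$ satisfies $\phi$ by sending the whole team towards $\alpha$ at every split on the path. ∎

If $\theta$ has no conjuncts, then $\phi$ is satisfied by the singleton all-zero team. We disregard this case below.

**Runs.** Let $\theta$ be a PL-formula and let $\alpha$ be $\mathbf x\subseteq\mathbf y$. A *run* of $\theta\land\alpha$ is a sequence $(s_t)_{t\in\mathbb Z}$ of assignments with $s_t\models\theta$ and $s_t(\mathbf x)=s_{t+1}(\mathbf y)$ for all $t$.

**Lemma 5.** *The assignments of a run form a model of $\theta\land\alpha$. Every non-empty model contains the assignments of some run.*

*Proof.* The first statement is immediate. For the second, start anywhere and repeatedly pass to a witness. The team is finite, so this reaches a cycle. Repeat the cycle in both directions. ∎

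**The Graph of an Atom.** Take the variables of $\theta\land\alpha$ as vertices, with an arc $x_i\to y_i$ for each position $i$. In each weakly connected component $C$, choose a spanning tree. Choose heights $h\colon C\to\{0,\dots,|C|-1\}$ such that $h(v)=h(u)+1$ for every tree arc $u\to v$.

The *defect* of an arc $u\to v$ is $h(u)+1-h(v)$. Let $g_C$ be the greatest common divisor of the defects in $C$, with $g_C=0$ if there is no non-zero defect. Then $0\le g_C\le|C|$. All these numbers are computable in polynomial time.

A *track* is a function $\mathbb Z\to\{0,1\}$.

**Lemma 6.** *A sequence $(s_t)$ satisfies $s_t(\mathbf x)=s_{t+1}(\mathbf y)$ for all $t$ iff there are tracks $z_C$ such that, for all $t$, all components $C$ and all $v\in C$,*
$$s_t(v)=z_C(t-h(v))\qquad\text{and}\qquad z_C(t)=z_C(t-g_C).$$

*Proof.* Put $z_v(t)=s_{t+h(v)}(v)$. An arc $u\to v$ of defect $j$ imposes exactly the condition that $z_u(t)=z_v(t+j)$ for all $t$. The tree arcs therefore say that the tracks $z_v$ with $v\in C$ coincide. The other arcs say that each defect is a period of this common track. The periods of a track form a subgroup of $\mathbb Z$, so this holds iff $g_C$ is a period. ∎

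**Example 7.** In Example 1, the graph is one cycle, with $h(u_j)=n-1-j$ and $g_C=n$. A run is an alternating track that has $n$ as a period.

**Rules.** For the converse translation, a *rule* is a Boolean condition on finitely many *probes* $z(t+j)$. Here $z$ names a track and $j$ is an integer *offset*. Different probes of one track have different offsets. A *solution* is a choice of tracks that meets the condition for all $t\in\mathbb Z$. The *span* of a track is its greatest offset minus its least offset. We also allow tracks over a fixed finite alphabet, coded by several binary tracks.

**Lemma 8.** *For every rule there is a formula $\theta\land\alpha$ whose runs are exactly the sequences given by $s_t(z_j)=z(t+j)$ for a solution of the rule. The PL-formula $\theta$ does not depend on the offsets. The atom $\alpha$ is repetition-free, and its arity is the sum of the spans.*

*Proof.* For a track $z$ with least offset $i$ and greatest offset $l$, introduce variables $z_i,\dots,z_l$. Append $z_{i+1}\dots z_l$ to the left side of $\alpha$ and $z_i\dots z_{l-1}$ to its right side. The resulting equations $s_t(z_{j+1})=s_{t+1}(z_j)$ say that $s_t(z_j)$ depends only on $t+j$. Let $\theta$ express the Boolean condition on the probed variables, and name these variables independently of the offsets. ∎

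## 4 Complexity of inclusion logic at constant depth

We begin with formulas that may contain several atoms. Say that $\psi$ *represents* $\phi$ if the models of $\phi$ with domain $\mathrm{Var}(\phi)$ are exactly the restrictions of the models of $\psi$ to $\mathrm{Var}(\phi)\subseteq\mathrm{Var}(\psi)$. This relation is transitive and preserves satisfiability. The first step uses the standard device of naming subteams by fresh variables, as in [6].

**Lemma 9.** *Every PINC-formula $\phi$ is represented by a polynomial-time computable conjunction of repetition-free atoms and clauses of the forms $u\lor v\lor w$ and $\neg u\lor\neg v$, each clause on distinct variables.*

*Proof.* Take a fresh variable $q_\nu$ for each node $\nu$ of $\phi$, and require $q_{\mathrm{root}}$. At a conjunction, require that the variables of both children equal $q_\nu$. At a split, require that their disjunction equals $q_\nu$. At a literal $\ell$, require $q_\nu\to\ell$.

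At an atom $x_1\dots x_k\subseteq y_1\dots y_k$, take fresh variables subject to
$$x'_0\leftrightarrow q_\nu,\qquad y'_0\leftrightarrow q_\nu,\qquad x'_j\leftrightarrow(q_\nu\land x_j),\qquad y'_j\leftrightarrow(q_\nu\land y_j),$$
and add the atom $x'_0\dots x'_k\subseteq y'_0\dots y'_k$. An assignment with $q_\nu=0$ is its own witness. An assignment with $q_\nu=1$ can only have a witness with $q_\nu=1$. So the new atom holds iff the subteam defined by $q_\nu$ satisfies the old one.

By induction, in a model of these conditions each $q_\nu$ defines a subteam satisfying the subformula at $\nu$. Conversely, subteams witnessing $T\models\phi$ determine values of the fresh variables that meet all conditions.

Each propositional condition has at most three variables, so it is a conjunction of clauses with at most three distinct variables. Pad a short clause $C$ by replacing it with $(C\lor w)\land(C\lor\neg w)$ for a fresh $w$, until all clauses have length three. Finally, replace each occurrence of $\neg u$ in these clauses by a fresh $w$, and add the clause $\neg w\lor\neg u$. An assignment satisfies the old clauses iff it extends to one satisfying the new clauses. ∎

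Next, we merge any number of atoms into two. Let $\psi=\bigwedge_{i=1}^m\mathbf x_i\subseteq\mathbf y_i$, and let $\mathbf v$ be a list of distinct variables that includes those of $\psi$. Take disjoint copies $\mathbf v^0=\mathbf v,\mathbf v^1,\dots,\mathbf v^m$. With superscripts indicating copies, define
$$\rho:=\ \mathbf v^0\mathbf v^1\dots\mathbf v^m\subseteq\mathbf v^1\dots\mathbf v^m\mathbf v^0,\qquad \mathbf X:=\mathbf x_1^1\dots\mathbf x_m^m,\qquad \mathbf Y:=\mathbf y_1^1\dots\mathbf y_m^m.$$
If the atoms of $\psi$ are repetition-free, then so are $\rho$ and $\mathbf X\subseteq\mathbf Y$. For a team $T$ over $\mathbf v$, let $T^{m+1}$ be the team that chooses a member of $T$ independently on each copy.

**Lemma 10.**

1. *Every model of $\rho\land\mathbf X\subseteq\mathbf Y$ satisfies $\psi$.*
2. *If $T\models\psi$, then $T^{m+1}\models\rho$. Moreover, each $s\in T^{m+1}$ has a witness in $T^{m+1}$ for $\mathbf X\subseteq\mathbf Y$ that agrees with $s$ on $\mathbf v^0$.*

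*Proof.* If $S\models\rho$, then $S(\mathbf v^0)\subseteq S(\mathbf v^1)\subseteq\dots\subseteq S(\mathbf v^m)\subseteq S(\mathbf v^0)$, so these relations coincide. If also $S\models\mathbf X\subseteq\mathbf Y$, then
$$S(\mathbf x_i)=S(\mathbf x_i^i)\subseteq S(\mathbf y_i^i)=S(\mathbf y_i).$$

For the second statement, $T^{m+1}$ is closed under rotating the copies. Given $s=(s_0,\dots,s_m)$, choose $s'_i\in T$ with $s'_i(\mathbf y_i)=s_i(\mathbf x_i)$ for $i\ge1$. Then $(s_0,s'_1,\dots,s'_m)$ is the required witness. ∎

**Theorem 11.** *Every PINC-formula is represented by polynomial-time computable formulas of each of the following shapes of depth three, where $\alpha,\beta,\gamma$ are atoms:*
$$(p_\top\land\neg p_\bot)\land\big(\alpha\land(\beta\lor\gamma)\big),\tag{A}$$
$$\big((a\lor b)\lor c\big)\land\big((\neg d\lor\neg e)\land(\alpha\land\beta)\big).\tag{B}$$
*In (B), the atoms are repetition-free. SAT is EXP-complete for each shape, under both semantics.*

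*Proof.* Start from the conjunction of Lemma 9.

**Shape (B).** Take fresh variables $a,b,c,d,e$. Replace each clause $u\lor v\lor w$ by $uvw\subseteq abc$, and each clause $\neg u\lor\neg v$ by $uv\subseteq de$. Let $\psi$ be the resulting conjunction of atoms.

The formula $(a\lor b\lor c)\land(\neg d\lor\neg e)\land\psi$ represents the original conjunction. Indeed, its models satisfy the replaced clauses. In the other direction, extend every assignment by all 21 admissible values of $abcde$.

Now replace $\psi$ by $\rho\land\mathbf X\subseteq\mathbf Y$, where $\mathbf v$ lists all variables used so far. By Lemma 10, this is again a representation. All splits occur within PL-formulas, so the two semantics agree on it.

**Shape (A).** Let $R=\{(a,b,c)\in\{0,1\}^3\mid a=b\text{ or }a=c\}$. Then
$$\neg u\lor\neg v\iff(0,u,v)\in R,$$
$$u\lor v\lor w\iff\exists z\,\big[(z,u,v)\in R\text{ and }(1,z,w)\in R\big].$$
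Take fresh $p_\top,p_\bot,a,b,c$. Replace each negative clause by $p_\bot uv\subseteq abc$. Replace each positive clause by $zuv\subseteq abc$ and $p_\top zw\subseteq abc$, with a fresh $z$ for that clause. Let $\psi$ be the resulting conjunction of atoms.

Let $\chi$ be the conjunction of $p_\top\land\neg p_\bot\land\psi$ with a PL-formula expressing $(a,b,c)\in R$. Models of $\chi$ satisfy the replaced clauses. Conversely, a model of the original conjunction extends to a model of $\chi$: set $p_\top=1$, $p_\bot=0$ and each $z=u\lor v$, and give $abc$ all six values in $R$. So $\chi$ is a representation.

Apply Lemma 10, with $\mathbf v$ listing the variables of $\chi$, and put
$$\alpha:=\rho,\qquad\beta:=\ \mathbf Xab\subseteq\mathbf Yaa,\qquad\gamma:=\ \mathbf Xac\subseteq\mathbf Yaa.$$

Suppose that $S$ satisfies (A), with $S=S_1\cup S_2$, $S_1\models\beta$ and $S_2\models\gamma$. Then $a=b$ throughout $S_1$ and $a=c$ throughout $S_2$, so $S(abc)\subseteq R$. Both parts satisfy $\mathbf X\subseteq\mathbf Y$, and hence so does their union. Lemma 10(1) gives $S\models\chi$.

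Conversely, let $T\models\chi$ and $S=T^{m+1}$. Let $S_1$ consist of the members of $S$ with $a=b$, and let $S_2=S\setminus S_1$. Then $a=c$ throughout $S_2$. The witness in Lemma 10(2) preserves $a,b,c$. It therefore lies in the same part, and it is a witness for $\beta$ or $\gamma$, respectively. Thus $S$ satisfies (A) under strict semantics, and its restriction to $\mathbf v$ is $T$.

For both shapes, the constructed formula is satisfiable under either semantics iff the given formula is satisfiable under lax semantics. Proposition 2 completes the proof. ∎

Shape (A) has depth three and one split. Since $\mathrm P\ne\mathrm{EXP}$, we obtain the following.

**Corollary 12.** *SAT for PINC parameterized by formula depth is not in XP, and hence not in FPT. This remains true for formulas with one split.*

We now show that five leaves are necessary. Mahmood and Virtema give a labelling algorithm for split-free formulas. It does not record equalities forced by repeated variables, and so accepts $x\land\neg y\land xy\subseteq zz$. The following variant covers repetitions.

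**Lemma 13** (cf. [10]). *SAT for split-free PINC-formulas is in P.*

*Proof.* Compute the least equivalence relation $\approx$ on the variables and the constants $0,1$ with these properties:

- a conjunct $x$ gives $x\approx1$, and a conjunct $\neg x$ gives $x\approx0$;
- for each atom $\mathbf x\subseteq\mathbf y$, if $y_i\approx y_j$ then $x_i\approx x_j$, and if $y_i\approx c\in\{0,1\}$ then $x_i\approx c$.

In a non-empty model, the relation "equal under every assignment" has these properties. So satisfiability implies $0\not\approx1$.

Conversely, suppose $0\not\approx1$. Let $T$ be the non-empty team of all assignments respecting $\approx$. It satisfies the literals. For $s\in T$ and an atom $\mathbf x\subseteq\mathbf y$, the prescription $y_i\mapsto s(x_i)$ is consistent with $\approx$ by the second property. It therefore extends to a witness in $T$. ∎

**Theorem 14.** *Under both semantics, SAT is in P for formulas with at most four leaves, and in particular for formulas of depth at most two.*

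*Proof.* Formulas without atoms are decided by brute force. By Lemma 4, we may assume that a formula with exactly one atom has the form $\theta\land\alpha$.

Test the singleton all-zero and all-one teams, both of which satisfy every atom. Suppose that neither satisfies the formula. Then literals of both signs occur, so there are at most two atoms. Moreover, a literal that is the only one of its sign is not below a split. Otherwise, the singleton team in which it is the only false leaf would satisfy the formula.

By Lemma 13, we may assume that there is a split. Up to reordering conjuncts and exchanging $0$ with $1$, two cases remain.

**Case 1:** $x\land\neg y\land(\alpha\lor\beta)$. This is satisfiable iff $x\land\neg y\land\alpha$ or $x\land\neg y\land\beta$ is, so Lemma 13 applies.

**Case 2:** $\neg y\land(x\lor z)\land\alpha$. Let $C$ be the component of $y$ in the graph of $\alpha$. If $x$ or $z$ is outside $C$, the assignment that is $0$ on $C$ and $1$ elsewhere forms a model. Otherwise, Lemma 6 forces $x$ and $z$ to be $0$ throughout any run. So there is no run, and the formula is unsatisfiable. ∎

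We turn to a single atom at an arbitrary constant depth, starting with the upper bound.

**Theorem 15.** *There is a tally set $L^*\in\mathrm{PSPACE}$ to which SAT for formulas $\phi$ with at most one atom reduces in time $|\phi|^{O(r)}$, where $r$ is the number of leaves. This holds under both semantics.*

*Proof.* By Lemma 4 and brute force for PL-formulas, it suffices to treat $\theta\land\alpha$, where $\theta$ has at most $r$ literals. Its *signature* consists of:

- the formula $\theta$, with its variables numbered consecutively;
- the partition of these variables by components;
- their heights $h(v)$, and the numbers $g_C$ of their components.

The signature is computable in polynomial time and has a binary code of length $O(r\log|\phi|)$.

Call a signature *solvable* if there are tracks $z_C$ such that, for every $t$, we have $z_C(t)=z_C(t-g_C)$ and the assignment $v\mapsto z_C(t-h(v))$, for $v\in C$, satisfies $\theta$. Components without variables of $\theta$ can always be given the zero track. Hence Lemmas 5 and 6 show that $\theta\land\alpha$ is satisfiable iff its signature is solvable.

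Let $Z$ be the set of codes of solvable signatures. A code of length $\ell$ mentions at most $\ell$ tracks, and its largest number $H$ is below $2^\ell$. The conditions at time $t$ concern only the window $[t-H,t]$. Consider the graph whose vertices are the windows meeting these conditions, with an arc when one window continues another by one position. The signature is solvable iff this graph has a cycle.

Vertices have $2^{O(\ell)}$ bits, so Savitch's theorem gives $Z\in\mathrm{ESPACE}$. Put $L^*=\operatorname{tally}(Z)$. Writing the code of a signature in unary takes time $|\phi|^{O(r)}$. ∎

For a matching lower bound, a rule must produce its own row boundaries and its own initial configuration. The next lemma produces the boundaries.

**Lemma 16.** *There is a rule in which only the offsets depend on a prime $p$, with the following properties. It has a solution. In every solution, the track $a$ is the characteristic function of one residue class modulo $p$. The spans sum to $2p+4$.*

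*Proof.* Use tracks $u,v,a,b,c$ and the following conditions.

1. $u(t+p)=\neg u(t)$ and $a(t)=u(t)\oplus u(t+1)$.
2. $v(t+p+1)=\neg v(t)$ and $b(t)=v(t)\oplus v(t+1)$.
3. $\neg a(t)\lor\neg a(t+1)$.
4. If $a(t)\land b(t)$, or if $c(t)\land\neg a(t)$, then $c(t+1)$.
5. If $c(t)$, then $a(t)=b(t+1)$.

The spans are $p,\,p+1,\,1,\,1,\,1$.

Given a solution, let $A$ and $B$ be the supports of $a$ and $b$. By (1) and (2), both are non-empty, $A+p=A$, and $B+(p+1)=B$. Fix $t_B\in B$. Let $t_A\in A$ be arbitrary, and let $\ell$ be the distance from $t_A$ to the next element of $A$.

By the Chinese remainder theorem, there is $t$ with
$$t\equiv t_A\pmod p,\qquad t\equiv t_B\pmod{p+1}.$$
Then $t\in A\cap B$, and the next element of $A$ is $t+\ell$. Condition (4) gives $c(t+1)=\dots=c(t+\ell)=1$. Condition (5) then gives $b(t+j+1)=a(t+j)$ for $1\le j\le\ell$. Consequently,
$$\ell=\min\{j\ge1\mid t_B+j+1\in B\}.$$
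The right side does not depend on $t_A$. So all gaps of $A$ have length $\ell$, and $A+p=A$ implies $\ell\mid p$. Condition (3) excludes $\ell=1$. Thus $\ell=p$.

For existence, take $u(t)=\lceil t/p\rceil\bmod2$ and $v(t)=\lceil t/(p+1)\rceil\bmod2$. Then $A=p\mathbb Z$ and $B=(p+1)\mathbb Z$, and (1)–(3) hold. Set $c(t)=1$ iff $t\bmod p(p+1)\in\{1,\dots,p\}$. This meets (4). On that range of residues, $a(t)$ and $b(t+1)$ both hold exactly at $p$, so (5) holds too. ∎

**Theorem 17.** *There is a fixed PL-formula $\theta$ such that every tally set in PSPACE reduces to satisfiability of formulas $\theta\land\alpha$, where $\alpha$ is one repetition-free atom.*

*Proof.* We first fix a machine and then simulate it by a rule.

**The machine.** Let $\langle e,n,m\rangle$ denote iterated Cantor pairing. Let $U$ be the set of numbers $N=\langle e,n,m\rangle$ such that the deterministic machine with binary code $e$, over a fixed tape alphabet, accepts $1^n$ within $m$ cells. Since $e,n,m\le N$, a simulation with a step counter decides $N\in U$ in space $O(N)$.

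Let $p_0<p_1<\cdots$ be the odd primes, and put $K=\{1^{p_N}\mid N\in U\}$. Then $K$ is decidable in linear space. Since $p_N$ is polynomially bounded in $N$, it is computable in time polynomial in $N$. So a tally set decided by machine $e$ in polynomial space $m(n)$ reduces to $K$ by
$$1^n\mapsto1^{p_{\langle e,n,m(n)\rangle}}.$$
Non-unary inputs are mapped to $1^{p_N}$ for a fixed $N\notin U$.

By tape compression, $K$ is decided by a deterministic one-tape machine $M$ that never leaves its input cells, the first and last of which are marked. Write its configurations on input $1^p$ as words in $\Gamma^p$, attaching the state to the scanned cell. Let halting configurations repeat forever. A fixed function $\delta$ gives the next content of a cell from that cell and its two neighbours, with $\#$ standing for a missing neighbour. Put $q=|\Gamma|$. As $M$ halts, it does so in fewer than $q^p$ steps.

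**The clock.** Start with the rule of Lemma 16. It divides $\mathbb Z$ into *rows* of length $p$. Position $t$ is first in its row iff $a(t)$ holds, and last iff $a(t+1)$ holds. Add a track $\mathit{dig}$ over $\{0,\dots,q-1\}$ and a binary track $\mathit{car}$. Write $\mathit{out}(t)$ for the condition $\mathit{car}(t)\land(\mathit{dig}(t)=q-1)$, and require:

- **(C1)** If $a(t)$, then $\mathit{car}(t)$.
- **(C2)** If $\neg a(t+1)$, then $\mathit{car}(t+1)=\mathit{out}(t)$.
- **(C3)** $\mathit{dig}(t+p)=(\mathit{dig}(t)+\mathit{car}(t))\bmod q$.

Read each row of $\mathit{dig}$ as a number in base $q$, least significant digit first. The conditions say that $\mathit{car}$ holds the carries for adding one, and that the next row holds the result modulo $q^p$. Thus the rows cycle through all *clock values* $0,\dots,q^p-1$.

**The computation.** Add a binary track $\mathit{res}$ and a track $w$ over $\Gamma$, and require:

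- **(M1)** If $a(t+1)$, then $\mathit{res}(t)=\mathit{out}(t)$. Otherwise, $\mathit{res}(t)=\mathit{res}(t+1)$.
- **(M2)** If $\mathit{res}(t)$, then $w(t+p)$ is the symbol of the initial configuration for a first, inner or last cell, as determined by $a(t)$ and $a(t+1)$.
- **(M3)** If $\neg\mathit{res}(t)$, then $w(t+p)=\delta(w(t-1),w(t),w(t+1))$. The first argument is replaced by $\#$ if $a(t)$, and the third if $a(t+1)$.
- **(M4)** $w(t)$ does not contain the rejecting state.

The whole rule is one fixed Boolean condition. Only the offsets $p$ and $p+1$ vary.

**Claim.** *For an odd prime $p$, the rule has a solution iff $1^p\in K$.*

*Proof of Claim.* In a solution, (M1) makes $\mathit{res}$ true exactly on the rows with clock value $q^p-1$. By (M2), each row with clock value $0$ holds the initial configuration. By (M3), a row with clock value $j$ holds the configuration after $j$ steps. In particular, the halting configuration appears, and it is accepting by (M4).

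Conversely, suppose that $M$ accepts $1^p$. Take a solution from Lemma 16 and number its rows by $i\in\mathbb Z$. Give row $i$ the clock value $j=i\bmod q^p$ and the configuration after $j$ steps. Define $\mathit{car}$ and $\mathit{res}$ by (C1), (C2) and (M1). All conditions hold. ◁

By Lemmas 5 and 8, there are a fixed $\theta$ and repetition-free atoms $\alpha_p$ such that $\theta\land\alpha_p$ is satisfiable iff $1^p\in K$. The atom $\alpha_p$ has arity $O(p)$ and is computable in time polynomial in $p$. ∎

Let $d_0$ be the depth of the formulas in Theorem 17. Let $\mathrm{SAT}^1_d$ denote SAT for formulas with at most one atom and depth at most $d$.

**Corollary 18.** *The following hold under both semantics.*

1. *For every $d$, $\mathrm{SAT}^1_d$ is in P/poly, and it is not NP-hard unless $\mathrm P=\mathrm{NP}$.*
2. *For every $d\ge d_0$, $\mathrm{SAT}^1_d$ is complete for tally PSPACE, and it is in P iff $\mathrm E=\mathrm{ESPACE}$.*
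3. *SAT for formulas with at most one atom, parameterized by depth, is in XP iff $\mathrm E=\mathrm{ESPACE}$.*

*Proof.* A formula of depth $d$ has at most $2^d$ leaves. So the reduction of Theorem 15 is polynomial for fixed $d$. Every tally set is in P/poly, and (1) follows with Proposition 3(2). Statement (2) follows from Theorems 15 and 17 and Proposition 3(1).

For (3), if $\mathrm E=\mathrm{ESPACE}$, then $L^*\in\mathrm P$, and Theorem 15 gives running time $|\phi|^{O(2^d)}$. The converse follows from (2). ∎

Mahmood and Virtema show that a satisfiable formula of arity $k$ has a non-empty model of size $2^k|\phi|^{O(1)}$. Our clock shows that the base $2$ cannot be lowered, even for one atom at constant depth.

**Theorem 19.** *There is a fixed PL-formula $\theta'$ such that, for infinitely many $k$, some satisfiable formula $\theta'\land\alpha$ with $\alpha$ of arity $k$ has only non-empty models of size at least $2^{k-O(\sqrt k)}$.*

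*Proof.* By Bertrand's postulate, there are arbitrarily large primes $p<p'<2p$. Put $n=pp'$. Take two disjoint copies of the rule of Lemma 16, with marker tracks $a$ and $a'$. Then $a(t)\land a'(t)$ defines one residue class modulo $n$. Add (C1)–(C3) with this marker, with $q=2$, and with $n$ in place of $p$.

The rule has a solution, and Lemma 8 gives an atom of arity
$$k=(2p+4)+(2p'+4)+n+1=n+O(\sqrt n).$$
In every run, the variables $\mathit{dig}_0,\dots,\mathit{dig}_{n-1}$ take all $2^n$ values. By Lemma 5, every non-empty model has at least $2^n$ members. ∎

Finally, the FPT statement for model checking also fails unless P = NP. Like Hella, Kuusisto, Meier and Virtema [5], we reduce from set splitting. For related results on fixed first-order formulas, see [3].

**Proposition 20.** *Under strict semantics, model checking is NP-complete for formulas $\mathbf x\subseteq\mathbf y\lor\mathbf u\subseteq\mathbf v$, which have depth one.*

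*Proof.* For membership, guess the partition. For hardness, let $\mathcal F$ be a non-empty family of subsets of a finite set $S$. Set splitting asks for a partition of $S$ into two parts that both meet every $B\in\mathcal F$. Encode $S\sqcup\mathcal F\sqcup\{*,\dagger\}$ in binary. The team has the following values for $(\mathbf x,\mathbf y,\mathbf u,\mathbf v)$:

- $(*,a,*,a)$ for $a\in S$;
- $(B,*,\dagger,*)$ and $(\dagger,*,B,*)$ for $B\in\mathcal F$;
- $(a,B,*,*)$ and $(*,*,a,B)$ for $a\in B\in\mathcal F$.

The value $\dagger$ never has a witness, so $(B,*,\dagger,*)$ must go left. It needs some $(a,B,*,*)$ on the left, which in turn needs $(*,a,*,a)$ on the left. Symmetrically, some $a'\in B$ has $(*,a',*,a')$ on the right. Hence a strict split of the team solves the instance.

Conversely, take a solution of the instance. Send the rows containing $\dagger$ to their forced sides, and every row mentioning $a\in S$ to the side of $a$. On each side, the value $*$, every $B\in\mathcal F$ and every element on that side have witnesses. So both atoms hold. ∎

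## 5 Concluding Remarks

Satisfiability for PINC passes from P to EXP-complete between four and five leaves, and between depth two and depth three. Since shape (A) has one split, the same jump occurs between zero splits and one split. This answers the question in [10] about that parameter.

The FPT statements of [10] for depth become correct when the parameter is depth plus arity, since these together bound the number of symbols in a formula. For independence logic, depth alone still suffices for SAT, because singleton teams suffice and satisfy all independence atoms. It does not suffice for model checking unless P = NP. Kontinen [8] proved NP-completeness for a fixed disjunction of three dependence atoms, and binary encoding transfers this to propositional formulas of depth two.

We have not optimized $d_0$. The least depth at which a single atom becomes complete for tally PSPACE remains open.

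## References

1. P. Berman. Relationship between density and deterministic complexity of NP-complete languages. ICALP 1978.
2. R. V. Book. Tally languages and complexity classes. *Information and Control* 26, 1974.
3. A. Durand, Juha Kontinen, N. de Rugy-Altherre, J. Väänänen. Tractability frontier of data complexity in team semantics. arXiv:1503.01144.
4. D. Gottesman, S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419.
5. L. Hella, A. Kuusisto, A. Meier, J. Virtema. Model checking and validity in propositional and modal inclusion logics. arXiv:1609.06951.
6. L. Hella, A. Kuusisto, A. Meier, H. Vollmer. Satisfiability of modal inclusion logic: lax and strict semantics. arXiv:1504.06409.
7. E. Jeandel, P. Vanier. Characterizations of periods of multidimensional shifts. arXiv:1303.2462.
8. Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica* 101, 2013.
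9. Y. Mahmood, A. Meier. Parameterised complexity of model checking and satisfiability in propositional dependence logic. *Annals of Mathematics and Artificial Intelligence* 90, 2022.
10. Y. Mahmood, J. Virtema. Parameterized complexity of propositional inclusion and independence logic. arXiv:2105.14887.
11. J. B. Orlin. The complexity of dynamic/periodic languages and optimization problems. CWI Report OS-R8505, 1985.
12. A. Parfenov, M. Vyalyi. On the complexity of recurrence evaluation. arXiv:2606.01175.
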